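# Multi-Agent Task-Assignment with Uncertain Execution Times: The Price of Unknown Resource Consumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** A planner assigns $N$ recurring tasks to $M$ agents without knowing the distributions of rewards, execution times, or resource consumption. The best known regret bound, due to Wei, Srivastava, and Gupta, has one term for every infeasible assignment and can be exponential in $N$. Its gap-free form also exceeds the known lower bound by a factor $\sqrt{\ln T}$. We give an algorithm that removes this factor and replaces the exponential sum by a polynomial term, using either an exact or an approximate assignment oracle. For bounded capacities and long horizons, the new term is $O(\bar L(N+M)\ln T/(C_l\gamma^2))$. Here $\bar L$ bounds the number of simultaneous tasks, $C_l$ is the shortest execution time, and $\gamma$ is the unknown smallest overload. We also prove lower bounds that match the new term and our violation penalty, and that show a trade-off between the two.

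## I. Introduction

In sequential task assignment, a planner repeatedly hands tasks to the members of a team and learns from the outcomes. Members differ in the reward they produce, the time they need, and the resources they use. We work in the model of Wei, Srivastava, and Gupta [1]. All three quantities are random, and a task earns nothing if it starts while some member is overloaded in expectation.

The central difficulty is that a slight overload is hard to notice but forfeits the reward of the whole team. The main theorem of [1] bounds the regret by

$$
O\Bigg(\min\Big\{\frac{C_uNM\bar L\ln T}{C_l^2\Delta},\frac{\sqrt{C_uNM\bar LT\ln T}}{C_l}\Big\}+\frac{C_u^2}{C_l^2}NM\bar L\ln T+\sum_{a\in\mathcal A^c}\frac{\bar L^3\ln T}{C_l\,v(a)^2}\Bigg). \tag{1}
$$

Execution times lie in $[C_l,C_u]$, $\Delta$ is the reward gap, and $v(a)$ is the overload of an infeasible assignment $a$. The sum can have nearly $(M+1)^N$ terms, and no regret lower bound in [1] accounts for it.

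With unit execution times and a known feasible set, the problem is a combinatorial semi-bandit [2]. Logarithmic factors can then be avoided by mirror descent [4]. The MOSS index [3] removes them for ordinary bandits, and [5] extends it to cardinality constraints at the cost of a factor $\ln\bar L$. These results do not cover tasks that block an agent for a random time, or constraints that must be learned.

Unknown constraints on individual arms are treated in [6], [7], which obtain logarithmic bounds by being optimistic about feasibility. The work [8] studies semi-bandits with a constraint on the total variance of the chosen set. None of these addresses several capacity constraints that can be tested in parallel.

Random execution times were analyzed by Ito et al. [9] for a known feasible set. Their gap-free bound also carries a logarithmic factor. We borrow their per-round reward rates and their use of phases.

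Our main contribution is an algorithm whose regret, for bounded capacities and $T\ge\max\{M,\exp(N)\}$, is

$$
O\Bigg(\min\Big\{\frac{C_uNM\bar L\ln T}{C_l^2\Delta},\frac{\sqrt{C_uNM\bar LT}}{C_l}\Big\}+\frac{C_u}{C_l}NM\bar L\ln T+\frac{\bar L(N+M)\ln T}{C_l\gamma^2}\Bigg). \tag{2}
$$

Its violation penalty is $O(NM(\gamma^{-1}\ln T+C_u))$, and it knows neither $\gamma$ nor $\Delta$. Theorem 2 covers all capacities and horizons. Theorem 3 shows that the violation rate is optimal, and that the last term of (2) is optimal among planners with such a rate. A variant of the algorithm replaces $N+M$ by $M+\ln N$, which for $M\ll N$ necessarily raises the violation by a factor of order $1/\gamma$.

Three obstacles arise. First, consumption must be measured on all $NM$ task-agent pairs without paying for each separately. We use parallel sweeps whose length depends on capacities rather than on the sizes of task sets. Second, the required accuracy is unknown, and many slightly infeasible assignments may each run too briefly to be exposed. We lengthen phases by a heavy-tailed random factor, so that one of them is exposed early. This is related in spirit to random multi-scale tests for non-stationarity [10], [11]. Finally, a reward rate is a ratio of two unknown means. We measure its estimation error against elapsed processing time, which permits a MOSS-type index without an initialization phase for rewards.

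Section II states the problem, Section III the algorithm, and Section IV the results. Section V works through an example. Proofs are in the appendices.

*Notation:* We write $x_+=\max\{x,0\}$, and $\mathbb 1[\cdot]$ for an indicator. For weights $q_e$ and a set $a$, let $q(a)=\sum_{e\in a}q_e$. Constants hidden by $O$, $\Omega$, and $\Theta$ are absolute, except where capacities are assumed bounded.

## II. Problem Formulation

A *pair* $e=(i,m)$ consists of a task $i$ and an agent $m$. An *assignment* is a set of pairs in which no task appears twice. The set of assignments is $\mathcal A^0$.

An execution of $e$ started in round $t$ has a duration $c_e(t)\in\{C_l,\dots,C_u\}$, where $C_l\ge1$. It is active in rounds $t,\dots,t+c_e(t)-1$. Its duration and its reward $r_e(t)\in[0,1]$ are revealed when it ends. In every active round, the planner observes a consumption $f_e(t)\in[0,1]$. All these variables are independent, with laws depending only on $e$ and means $\bar c_e,\bar r_e,\bar f_e$. Agent $m$ has capacity $L_m\ge 0$, and without loss of generality $L_m\le N$.

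**Definition 1 (Overload and Margin).** The overload of $a\in\mathcal A^0$ is

$$v(a)=\max_m\Big(\sum_{i:(i,m)\in a}\bar f_{im}-L_m\Big).$$

The feasible set is $\mathcal A=\{a:v(a)\le0\}$, and $\mathcal A^c=\mathcal A^0\setminus\mathcal A$. The *margin* is $\gamma=\min(\{1\}\cup\{v(a):a\in\mathcal A^c\})$.

Feasible assignments may meet a capacity exactly. For $a\in\mathcal A^c$, the overload $v(a)$ is the quantity $\max_m\Delta^L_{am}$ of [1].

In round $t$, let $b(t)$ be the set of unfinished pairs. The planner starts a set $a(t)$ of further pairs such that $z(t)=a(t)\cup b(t)\in\mathcal A^0$. Its expected reward and violation penalty are

$$
E_T=\mathbb E\sum_{t\le T}\sum_{e\in a(t)}r_e(t)\,\mathbb 1[z(t)\in\mathcal A],\qquad
V_T=\mathbb E\sum_{t\le T}\sum_m\Big(\sum_{i:(i,m)\in z(t)}\bar f_{im}-L_m\Big)_+ .
$$

As in [1], the planner knows $T\ge2$, $C_l$, $C_u$, the capacities, and $\bar L$. For us, $\bar L\in\{1,\dots,N\}$ may be any upper bound on the size of a feasible assignment.

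### A. Known Distributions

Let $OPT$ be the largest reward of a policy that knows the distributions and keeps $z(t)$ feasible. Put $q_e=\bar r_e/\bar c_e\le1/C_l$, and fix $a^*\in\arg\max_{a\in\mathcal A}q(a)$.

**Proposition 1 (after [9], [1]).** Every planner satisfies

$$E_T=\mathbb E\sum_{t\le T}\sum_{e\in a(t)}q_e\,c_e(t)\,\mathbb 1[z(t)\in\mathcal A].$$

Moreover, $OPT\le(T+C_u)\,q(a^*)$.

### B. Unknown Distributions

For $\alpha\ge0$, the regret is $R_T^\alpha=OPT/(1+\alpha)-E_T$. The gap of a feasible assignment is $g(a)=q(a^*)/(1+\alpha)-q(a)$.

Let $\Delta$ be the smallest positive gap among feasible assignments that are nonempty (if $\alpha>0$) or not contained in $a^*$ (if $\alpha=0$). This is $\underline\Delta^\alpha$ in [1]. If there is no such gap, terms involving $\Delta$ are read as zero.

## III. Task-Assignment Algorithm

Define

$$
\kappa_m=\max\{1,\lfloor L_m\rfloor\},\quad \kappa=\max_m\kappa_m,\quad \Lambda=\sum_m\kappa_m,\quad U=\lceil\log_2(2NM)\rceil,\quad H=\kappa U,
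$$

$$
\ell=\lceil\ln(2MT^3)\rceil,\quad \epsilon_j=2^{-j},\quad h_j=10(N+\ell)4^j,\quad X_k=10\kappa\ell\,4^k .
$$

Any $\lfloor L_m\rfloor$ tasks fit on agent $m$, so $\kappa\le\bar L$.

To *run $a$ for $x$ rounds* means to keep every pair of $a$ active for $x$ rounds, restarting it whenever it finishes. These *running rounds* are followed by a *pause* of $C_u$ rounds in which nothing is started. Every run therefore ends with an idle team.

**Sweeps.** Sweep $j$ consists of $D$ runs of $h_j$ rounds each. Every pair $(i,m)$ that has not been discarded appears in exactly $\kappa_m$ of them, and discarded pairs are left out. The algorithm uses one of two schedules throughout.

- *Narrow sweeps* have $D=\max\{N,\Lambda\}$. Number $\Lambda$ seats and give $\kappa_m$ of them to agent $m$. In run $u\in\{1,\dots,D\}$, task $i$ takes the seat congruent to $i+u$ modulo $D$, if that seat exists. Agent $m$ then holds at most $\kappa_m$ tasks at a time.
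- *Wide sweeps* have $D=\Lambda$. Each agent $m$ in turn receives all tasks for $\kappa_m$ runs.

In both cases $D\le NM$. Let $\hat f^j_{im}$ be the average of the $\kappa_mh_j$ observations from the running rounds of sweep $j$. A pair with $\hat f^j_{im}>L_m+\epsilon_j$ is discarded permanently. Let $\mathcal A^\dagger_j$ be the set of assignments $a$ that contain no discarded pair and satisfy

$$\sum_{i:(i,m)\in a}\hat f^j_{im}\le L_m+\epsilon_j\quad\text{for all }m.$$

**Index.** Let $Q_e$ and $W_e$ be the total reward and total duration of the finished executions of $e$. Put $\sigma=\sqrt{C_u}/C_l$ and $w_0=\bar LT/(NM)$. Set $\hat q_e=1/C_l$ if $W_e=0$, and otherwise

$$
\hat q_e=\frac{Q_e}{W_e}+\beta(W_e),\qquad \beta(w)=4\sigma\sqrt{\frac{\ln(1+w_0/w)}{w}} . \tag{3}
$$

**Alarms.** Outside sweeps, time is divided into *phases*, each consisting of one run. An assignment reaches *checkpoint* $k\ge0$ when its running rounds, summed over all phases, number $X_k$. It raises an *alarm* there if the average consumption of some agent $m$ over those rounds exceeds $L_m+2\epsilon_k$.

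**Stretching.** The random variable $\xi$ equals $2^u$ with probability $2^{-u}/U$ for $u=1,\dots,U$, and equals $1$ otherwise. Thus

$$
\mathbb E\,\xi\le2,\qquad \Pr[\xi\ge y]\ge\frac1{2Uy}\quad\text{for }1\le y\le2^U. \tag{4}
$$

**Algorithm 1.** The input is an integer $B\ge1$. The algorithm stops after round $T$.

1. Perform sweep $0$. Set $j=0$ and $\mathcal B=\emptyset$.
2. For $s=1,2,\dots$:
   - (a) Choose $a_s\in\mathcal A_j^\dagger\setminus\mathcal B$ such that $\hat q(a_s)$ is at least $\frac1{1+\alpha}$ times the maximum over this set.
   - (b) Set $\tau_s=\max\{C_u,\min_{e\in a_s}W_e\}$, where an empty minimum equals $T$. Draw an independent copy $\xi_s$ of $\xi$.
   - (c) Run $a_s$ for $\tau_s\xi_s$ rounds. If an alarm occurs, begin the pause at once and add $a_s$ to $\mathcal B$.
   - (d) If this phase raised the $B$-th alarm at some checkpoint $k$, and $j<k+2$, perform sweeps $j+1,\dots,k+2$ and set $j=k+2$.

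**Remark 1 (Oracle).** Maximizing $\hat q$ over $\mathcal A^\dagger_j$ is a generalized assignment problem (GAP), for which approximation algorithms such as [12] are available. The list $\mathcal B$ can be excluded by Lawler's partition [13]. If $\mathcal B\neq\emptyset$, its complement in $\{0,1\}^{NM}$ is a union of at most $NM|\mathcal B|$ subcubes, each fixing an initial segment of coordinates. On each subcube the problem is empty or is a GAP with reduced capacities. Since $\hat q\ge0$, the best of the resulting $(1+\alpha)$-approximate solutions is valid for step (a).

## IV. Theoretical Results

Let $x_s$ be the number of running rounds of phase $s$ up to round $T$. Call a phase *complete* if it raises no alarm and is not the last phase. We begin with four lemmas.

**Lemma 1.** There are at most $NM(2+\log_2T)$ complete phases. For every $y>0$, the sum of $\tau_s$ over complete phases with $\tau_s\le y$ is at most $3NMy$.

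**Lemma 2.** There is an event $G$ with $\Pr[G^c]\le1/T$ on which the following hold.

1. After each sweep $j$, we have $\mathcal A\subseteq\mathcal A^\dagger_j$, and $v(a)\le2\epsilon_j$ for all $a\in\mathcal A_j^\dagger$.
2. An assignment with $v(a)>3\epsilon_k$ that reaches checkpoint $k$ raises an alarm there. An alarm at checkpoint $k$ implies $\epsilon_k<v(a)\le6\epsilon_k$.
3. At most $B$ alarms occur at each checkpoint.

Let $W_{e,n}$ and $\hat q_{e,n}$ be the values of $W_e$ and $\hat q_e$ after $n$ executions. Sums over $w$ range over $\{1,2,4,\dots\}$.

**Lemma 3.** For $\delta>0$, define

$$Y_e=\sup_n\,(q_e-\hat q_{e,n})_+,\qquad Z_{e,w}=\sup_{n:\,w\le W_{e,n}<2w}(\hat q_{e,n}-q_e-\delta)_+,$$

where an empty supremum is zero. Then

$$
\mathbb E(Y_e-\delta)_+\le\frac{64\sigma^2}{w_0\delta},\qquad \sum_w w\,\mathbb EZ_{e,w}=O\Big(\frac{\sigma^2}{\delta}\ln\Big(3+\frac{w_0\delta^2}{\sigma^2}\Big)\Big).
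$$

The next lemma is the reason for stretching. Its last bound does not depend on the number of infeasible assignments.

**Lemma 4.** Let $\mathcal C_k=\{a:3\epsilon_k<v(a)\le6\epsilon_k\}$ and $x(k)=\sum_{s:a_s\in\mathcal C_k}x_s$. On $G$, at most $4B$ phases with $a_s\in\mathcal C_k$ are incomplete, and $x(k)\le|\mathcal C_k|X_k$. Furthermore,

$$\mathbb E\big[\mathbb 1[G]\,x(k)\big]\le33\,UBX_k .$$

We first bound the violation penalty.

**Theorem 1.** With narrow sweeps, Algorithm 1 satisfies

$$
V_T=O\Big(\big(NM+\min\{N,M\}HB\big)\Big(\frac{N+\ell}{\gamma}+C_u\Big)\Big).
$$

With wide sweeps, the bound increases by $O\big(N\Lambda((N+\ell)\gamma^{-2}+C_u\ln T)\big)$.

Our main result bounds the exact and the approximate regret.

**Theorem 2.** For every instance, $\alpha\ge0$, and $B\ge1$, and for either type of sweep, Algorithm 1 satisfies

$$
R_T^\alpha=O\Bigg(\min\Big\{\sigma\sqrt{NM\bar LT},\ \frac{\sigma^2NM\bar L}{\Delta}\ln\Big(3+\frac{T\Delta^2}{\sigma^2NM\bar L}\Big)\Big\}+\frac{C_u}{C_l}(NM+B)\bar L\ln T+\frac{\bar L}{C_l}\min\{F_1,F_2\}\Bigg),
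$$

where $\sigma=\sqrt{C_u}/C_l$ and

$$
F_1=\frac{D(N+\ell)+HB\ell}{\gamma^2},\qquad
F_2=D(N+\ell)+\Big(\kappa\ell+\frac{D(N+\ell)}B\Big)\sum_{a\in\mathcal A^c}\frac1{v(a)^2}.
$$

*Proof sketch.* Each round spent in a sweep, a pause, or an infeasible phase costs at most $\bar L/C_l$. Fine sweeps occur only after alarms have revealed a small overload. Lemmas 1 and 2 count the pauses, and Lemma 4 bounds the length of the infeasible phases. Stretching at most doubles the expected length of a feasible phase, so Lemma 3 controls the remaining regret. Appendix C gives the full proof.

Taking $B=1$ and narrow sweeps gives (2). Indeed, $D+H=O(N+M)$ for bounded capacities, and $\Delta\le\bar L/C_l$ makes the logarithm $O(\ln T)$.

**Remark 2 (Comparison on Every Instance).** Take $B=\lceil D(N+\ell)/(\bar L^2\ell)\rceil$. Then

$$F_2\le D(N+\ell)+2\bar L^2\ell\sum_{a\in\mathcal A^c}v(a)^{-2},\qquad B\ln T\le\ln T+D(N+\ell).$$

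For $T\ge NM$, which the hypothesis of [1] implies, we have $\ell=O(\ln T)$. Theorem 2 then implies (1) on every instance, up to an additive $O(C_u\bar LDN/C_l)$. This constant depends on neither $T$ nor the gaps, and it is absorbed once $\ln T\ge N$. If $\bar L^2\ge H$, the same choice keeps $F_1$ at the order it has for $B=1$.

We turn to lower bounds. Fix

$$L_m=\tfrac12\ \text{ for all }m,\qquad C_u\ge2C_l,\qquad 2\le\bar L\le N/2,\qquad 0<\gamma\le\tfrac12 .$$

Let $\mathcal P_\gamma$ be the class of instances with margin at least $\gamma$ in which feasible assignments have at most $\bar L$ tasks. The planner may know $\gamma$.

**Theorem 3.** Suppose a planner has $R_T^0\le R$ throughout $\mathcal P_\gamma$, where $R\ge0$, and suppose $\rho=\ln\frac{T}{16C_l(R+\bar L)}>0$. Then there is one instance in $\mathcal P_\gamma$ on which all of the following hold:

- (a) $V_T\ge \dfrac{NM\rho}{8\gamma}$.
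- (b) $R_T^0+2\bar L\ge\dfrac{\bar LM\rho}{32C_l\gamma^2}$.
- (c) Either $V_T\ge\dfrac{NM\rho}{32\gamma^2}$ or $R_T^0+2\bar L\ge\dfrac{\bar LN\rho}{64C_l\gamma^2}$.

In addition, whatever the sign of $\rho$:

- (d) If $M\ge2$ and $T\ge MC_u$, then $R\ge\dfrac{\bar L}{C_l}\Big(\dfrac{\sqrt{C_uMT}}{180}-C_u\Big)$.

Part (d) is a version of the lower bound in [9], [1]. We verify it because our planner may run infeasible assignments.

The paper [1] also displays a lower bound on $V_T$ with one term per infeasible assignment, adopted from the independent-arm model of [6]. That summation does not carry over, since one observation informs every assignment containing the observed pair. Part (a) takes its place.

**Corollary 1.** There is an absolute constant $\gamma_0>0$ with the following property. In the setting above, let $M\ge2$, $\bar L\ge N/4$, and $T^{-1/3}\le\gamma\le\gamma_0$. Let $T$ be sufficiently large in terms of $N$, $M$, and $C_u$.

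1. If $M\ge\log_2N$, the minimax exact regret over $\mathcal P_\gamma$ is
$$\Theta\Big(\frac{\sqrt{C_uNM\bar LT}}{C_l}+\frac{\bar LM\ln T}{C_l\gamma^2}\Big).$$
2. Among planners with $V_T\le NM\ln T/(200\gamma^2)$ throughout $\mathcal P_\gamma$, it is
$$\Theta\Big(\frac{\sqrt{C_uNM\bar LT}}{C_l}+\frac{\bar L(N+M)\ln T}{C_l\gamma^2}\Big).$$

## V. Case Study

We compare the bounds analytically on the instance $P_0$ that underlies Theorem 3. All capacities are $1/2$ and all rewards are $1$. For every agent:

- There are $\bar L-1$ *light* tasks, with zero consumption and duration $C_l$.
- The other tasks are *heavy*, with Bernoulli$(1/2+\gamma)$ consumption and duration $2C_l$.

One heavy pair together with any placement of the light tasks has overload exactly $\gamma$. The sum in (1) therefore contains at least $M(N-\bar L+1)(M+1)^{\bar L-1}$ terms of order $\bar L^3\ln T/(C_l\gamma^2)$. For $N=20$, $M=5$, and $\bar L=10$, there are more than $5\times10^8$ such terms.

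With $B=1$ and narrow sweeps, Theorem 2 has instead one term of order $\bar L(D+H)(N+\ell)/(C_l\gamma^2)$, where $D+H=28$. We have not optimized absolute constants or run simulations.

## VI. Conclusion

Unknown resource consumption has a polynomial price in sequential task assignment, and random execution times need not add a logarithm to the $\sqrt T$ term. For capacities $1/2$ and long horizons, the violation penalty is determined up to constants. So is the minimax regret, under the conditions of Corollary 1.

The optimal dependence on large capacities remains open, as does whether $N+\ell$ can be replaced by $\ell$. We do not claim that the term involving $\Delta$ is optimal.

## Appendix A. Proof for Proposition 1 and Lemmas 1–3

*Proof of Proposition 1.* The sets $a(t)$ and $z(t)$ are fixed before $r_e(t)$ and $c_e(t)$ are drawn, and $\bar r_e=q_e\bar c_e$. This gives the identity. For a feasible policy, its right side equals $\mathbb E\sum_{t\le T+C_u}q(z(t))$, where nothing is started after round $T$. Each $z(t)$ is feasible, so each term is at most $q(a^*)$. ∎

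*Proof of Lemma 1.* A phase with $a_s=\emptyset$ is the last phase. Charge each complete phase to a pair of $a_s$ with the smallest $W_e$. The phase increases that $W_e$ by at least $\tau_s$.

Let $\tau^{(1)},\tau^{(2)},\dots$ be the values charged to a fixed pair $e$. After the first of these phases, $W_e\ge\tau^{(1)}\ge C_u$. For $n\ge2$, therefore, $\tau^{(n)}$ equals the current $W_e\le T$. It follows that $\tau^{(2)}\ge\tau^{(1)}$, and that $\tau^{(n+1)}\ge2\tau^{(n)}$ for $n\ge2$. The sequence thus has at most $2+\log_2T$ terms, and those not exceeding $y$ sum to at most $y+2y$. ∎

*Proof of Lemma 2.* We use Chernoff's bounds for a sum $S$ of independent $[0,1]$ variables:

- If $\mathbb ES\le A$, then $\Pr[S\ge A+y]\le\exp(-y^2/(2(A+y)))$.
- If $\mathbb ES\ge A$, then $\Pr[S\le A-y]\le\exp(-y^2/(2A))$.

A *test* compares the empirical total consumption of a fixed task set on agent $m$, based on $n$ observations per pair, with a threshold $\theta\in\{L_m+\epsilon,L_m+2\epsilon\}$. Here $\epsilon\le1$. The test *fails* in either of two cases:

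- The true total is at most $\theta-\epsilon$, and the empirical total exceeds $\theta$.
- The true total exceeds $\theta+\epsilon$, and the empirical total is at most $\theta$.

Since $\theta+\epsilon\le L_m+3\le5\kappa_m$, failure has probability at most $\exp(-n\epsilon^2/(10\kappa_m))$.

For sweep $j$, condition on the history at its start. Test every set of undiscarded tasks of every agent, with $\epsilon=\epsilon_j$, $\theta=L_m+\epsilon_j$, and $n=\kappa_mh_j$. Over all sweeps there are at most $TM2^N$ tests, each failing with probability at most $\exp(-N-\ell)$.

For each of the at most $T$ distinct assignments used in phases, condition on the history up to its first use. Its running rounds are selected before their consumptions are drawn, so its successive observations are i.i.d. Test every agent at every checkpoint with $X_k\le T$, using $\epsilon=\epsilon_k$, $\theta=L_m+2\epsilon_k$, and $n=X_k$. There are at most $T^2M$ such tests, each failing with probability at most $\exp(-\ell)$.

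In both cases we pad unfinished samples with independent copies, so that all tests are defined. Let $G$ be the event that no test fails. Then $\Pr[G^c]\le2MT^2\exp(-\ell)\le1/T$.

On $G$, a pair with $\bar f_{im}\le L_m$ is never discarded, and statement 1 follows from the sweep tests.

The checkpoint tests give the first sentence of statement 2, and they show that an alarm at $k$ implies $v(a)>\epsilon_k$. If $k\ge1$, the assignment passed checkpoint $k-1$ without an alarm, so $v(a)\le3\epsilon_{k-1}=6\epsilon_k$. If $k=0$, statement 1 gives $v(a)\le2$.

After the $B$-th alarm at checkpoint $k$, all phases use $j\ge k+2$. Their assignments have $v(a)\le\epsilon_k/2$ and cannot raise an alarm at $k$. This proves statement 3. ∎

*Proof of Lemma 3.* Drop the subscript $e$. For one execution, put $\zeta=r-qc$. Then $\mathbb E\zeta=0$. Both $r$ and $qc$ lie in $[0,c/C_l]$, so $|\zeta|\le c/C_l$ and $\zeta^2\le\sigma^2c$. We claim that

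$$\mathbb E\exp(\lambda\zeta-2\lambda^2\sigma^2c)\le1\quad\text{for all real }\lambda. \tag{5}$$

If $|\lambda|\le C_l/(2C_u)$, then $|\lambda\zeta|\le1/2$. In this case (5) follows from the standard inequality $\exp(x-x^2)\le1+x$ for $|x|\le1/2$. Otherwise $2\lambda^2\sigma^2c\ge|\lambda|c/C_l\ge\lambda\zeta$, and the exponent is nonpositive.

Let $S_n$ be the sum of $\zeta$ over the first $n$ executions. Then $\hat q_n-q=S_n/W_n+\beta(W_n)$ for $n\ge1$. By (5), $\exp(\lambda S_n-2\lambda^2\sigma^2W_n)$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, it ever reaches a level $y$ with probability at most $1/y$. Taking $\lambda=\pm x/(8\sigma^2w)$ gives, for either sign and all $x>0$,

$$\Pr[\exists n:\ W_n\le2w,\ \pm S_n\ge x]\le\exp\Big(-\frac{x^2}{16\sigma^2w}\Big). \tag{6}$$

Also, $w\exp(-bw)\le2\int_{w/2}^w\exp(-bx)\,dx$ for $b>0$, so

$$\sum_w w\exp(-bw)\le2/b. \tag{7}$$

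*Underestimation.* We use the peeling argument of [3]. Note that $\hat q_0\ge q$. If $q-\hat q_n>y>0$ and $w\le W_n<2w$, then

$$-S_n\ge wy+4\sigma\sqrt{w\ln(1+w_0/(2w))}.$$

By (6) and (7),

$$\Pr[Y>y]\le\sum_w\frac{2w}{w_0}\exp\Big(-\frac{wy^2}{16\sigma^2}\Big)\le\frac{64\sigma^2}{w_0y^2}.$$

Integrating over $y\ge\delta$ proves the first bound.

*Overestimation.* Since $\beta$ is decreasing,

$$Z_w\le\Big(\frac1w\sup_{n:W_n\le2w}S_n-\frac\delta2\Big)_++\Big(\beta(w)-\frac\delta2\Big)_+ .$$

By (6) and (7), the first part contributes at most $\int_{\delta/2}^\infty32\sigma^2y^{-2}dy=64\sigma^2/\delta$ to $\sum_ww\,\mathbb EZ_w$.

For the second part, put $\psi=\ln(3+w_0\delta^2/\sigma^2)\ge1$ and $w_1=64\sigma^2\psi/\delta^2$. Then $\ln(1+w_0/w_1)\le\psi$, so $\beta(w)\le\delta/2$ for $w\ge w_1$. For $w<w_1$, we have $\ln(1+w_0/w)\le\psi\,(1+\ln(w_1/w))$. Hence the second part contributes at most

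$$\sum_{w<w_1}4\sigma\sqrt{\psi w\,(1+\ln(w_1/w))}=O(\sigma\sqrt{\psi w_1})=O(\sigma^2\psi/\delta).\qquad∎$$

## Appendix B. Proof for Lemma 4 and Theorem 1

Let $\mathcal F_s$ be the history just before $\xi_s$ is drawn. It determines $a_s$ and $\tau_s$. By (4),

$$\mathbb E[x_s\mid\mathcal F_s]\le2\tau_s. \tag{8}$$

There are always at most $T$ phases.

*Proof of Lemma 4.* Consider only phases with $a_s\in\mathcal C_k$. By Lemma 2, on $G$ each assignment in $\mathcal C_k$ enters $\mathcal B$ by checkpoint $k$ at the latest. This gives $x_s\le X_k$ and $x(k)\le|\mathcal C_k|X_k$.

An alarm on such an assignment occurs at a checkpoint $k'\le k$ with $\epsilon_{k'}<6\epsilon_k$, so $k'\in\{k-2,k-1,k\}$. On $G$ there are thus at most $3B$ alarms and at most $3B+1\le4B$ incomplete phases.

Call a phase *short* if $\tau_s<2^{-U}X_k$, and *long* otherwise.

*Short phases.* On $G$, Lemma 1 bounds the sum of $\tau_s$ over short phases by

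$$3NM2^{-U}X_k+4BX_k\le5.5\,BX_k.$$

Off $G$, the sum is at most $TX_k$. Its expectation is therefore at most $6.5BX_k$. By (8), short phases contribute at most $13BX_k$.

*Long phases.* Put $\pi_s=\Pr[\tau_s\xi_s\ge X_k\mid\mathcal F_s]$. If $\tau_s\ge X_k$, then $\pi_s=1$. Otherwise (4) gives $\pi_s\ge\tau_s/(2UX_k)$. In both cases,

$$\mathbb E[\min\{\tau_s\xi_s,X_k\}\mid\mathcal F_s]\le\min\{2\tau_s,X_k\}\le4UX_k\pi_s .$$

On $G$, we have $x_s\le\min\{\tau_s\xi_s,X_k\}$. Long phases thus contribute at most

$$4UX_k\,\mathbb E\,\big|\{s:a_s\in\mathcal C_k,\ \tau_s\xi_s\ge X_k\}\big|.$$

On $G$, each phase counted here is incomplete, since otherwise it would pass checkpoint $k$ without an alarm. The expected count is at most $4B+T\Pr[G^c]\le5B$.

The two contributions total at most $13BX_k+20UBX_k\le33UBX_k$. ∎

We record two further facts that hold on $G$. First, every infeasible $a_s$ has $v(a_s)\le2$, so it lies in some $\mathcal C_k$ with $1\le2^k\le6/\gamma$.

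Second, let $J$ be the last sweep started. If $J\ge1$, then $J\le k+2$ for some checkpoint $k$ with $B$ alarms. These alarms involve $B$ distinct infeasible assignments, each with $v(a)\le6\epsilon_k\le24\cdot2^{-J}$. Therefore

$$4^J\le\frac{576}{\gamma^2}\qquad\text{and}\qquad4^J\le1+\frac{576}B\sum_{a\in\mathcal A^c}\frac1{v(a)^2}. \tag{9}$$

Also $J=O(\ln T)$, since a finished sweep $j$ lasts more than $4^j$ rounds. All sweeps together, including their pauses, thus occupy

$$O\big(D(N+\ell)4^J+DC_u\ln T\big) \tag{10}$$

rounds.

*Proof of Theorem 1.* The penalty in one round is at most $N$, so $G^c$ contributes at most $N$. We work on $G$.

In a narrow sweep, an agent with $L_m\ge1$ holds at most $\lfloor L_m\rfloor$ tasks and is never overloaded. An agent with $L_m<1$ holds one undiscarded task at a time, in at most $N$ runs. Its overload in sweep $j$ is at most $4\epsilon_j$. This is trivial for $j=0$, and for $j\ge1$ it follows by applying Lemma 2 to the single pairs in $\mathcal A^\dagger_{j-1}$. By (9), narrow sweeps contribute at most

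$$\sum_{j\le J}4NM\epsilon_j(h_j+C_u)=O\Big(NM\Big(\frac{N+\ell}\gamma+C_u\Big)\Big).$$

Wide sweeps contribute at most $N$ times (10), with $D=\Lambda$.

A phase with $a_s\in\mathcal C_k$ incurs at most $6\epsilon_k\min\{N,M\}$ per round, including its pause. In a complete phase, the pause is no longer than $x_s$. These phases therefore occupy at most $2x(k)+4BC_u$ rounds. By Lemma 4, all phases together contribute at most

$$\sum_{k:\,2^k\le6/\gamma}6\epsilon_k\min\{N,M\}\,(66UBX_k+4BC_u)=O\Big(\min\{N,M\}\,B\Big(\frac{H\ell}\gamma+C_u\Big)\Big).\qquad∎$$

## Appendix C. Proof for Theorem 2

Let $T_o=T-\sum_{s:a_s\in\mathcal A}x_s$. In a feasible phase, the executions of each pair of $a_s$ started in that phase have total duration at least $x_s$. Proposition 1 and the bound $q(a^*)\le\bar L/C_l$ give

$$R_T^\alpha\le\frac{\bar L}{C_l}C_u+\mathbb E\Big[\frac{\bar L}{C_l}T_o+\sum_{s:a_s\in\mathcal A}x_s\,g(a_s)\Big]. \tag{11}$$

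The bracket is at most $\bar LT/C_l$, so $G^c$ contributes at most $\bar L/C_l$. It remains to bound the contribution of $G$.

**Step 1: Sweeps, pauses, and infeasible phases.** Only $O(\ln T)$ checkpoints can be reached. By Lemmas 1 and 2, the number of phases on $G$ is $O((NM+B)\ln T)$. The same bound holds for its unconditional expectation, because $T\Pr[G^c]\le1$. On $G$, the pauses of the phases therefore take $O(C_u(NM+B)\ln T)$ rounds.

Lemma 4 bounds the expected number of running rounds of infeasible phases, on $G$, by each of

$$\sum_{k:\,2^k\le6/\gamma}33UBX_k=O\Big(\frac{HB\ell}{\gamma^2}\Big)\qquad\text{and}\qquad\sum_k|\mathcal C_k|X_k=O\Big(\kappa\ell\sum_{a\in\mathcal A^c}\frac1{v(a)^2}\Big).$$

Combining these with (9), (10), and $D\le NM$ yields

$$\mathbb E\big[\mathbb 1[G]\,T_o\big]=O\big(\min\{F_1,F_2\}+C_u(NM+B)\ln T\big). \tag{12}$$

By (8), feasible phases with $\tau_s=C_u$ contribute $O(C_u(NM+B)\bar L\ln T/C_l)$ to (11).

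**Step 2: Gaps of the remaining phases.** Fix $\eta>0$ and put $\delta=\eta/(4\bar L)$. Using the indices at the start of phase $s$, define

$$\Psi_s=\sum_{e\in a_s}(\hat q_e-q_e-\delta)_+,\qquad \Phi=\sum_{e\in a^*}(Y_e-\delta)_+ .$$

On $G$, the list $\mathcal B$ contains only infeasible assignments, so $a^*$ is always available to the oracle. For feasible $a_s$, it follows that

$$g(a_s)\le\sum_{e\in a^*}Y_e+\frac{\hat q(a^*)}{1+\alpha}-q(a_s)\le\sum_{e\in a^*}Y_e+\sum_{e\in a_s}(\hat q_e-q_e)\le\frac\eta2+\Phi+\Psi_s .$$

Hence $g(a_s)\ge\eta$ implies $g(a_s)\le2(\Phi+\Psi_s)$.

All indices are strictly positive. So $a_s$ is empty only if $a^*$ is empty, and for $\alpha=0$ it is never a proper subset of $a^*$. Every positive gap $g(a_s)$ is therefore at least $\Delta$.

Let $I_s$ indicate that $a_s$ is feasible, that $\tau_s>C_u$, and that no earlier feasible phase raised an alarm. This indicator is $\mathcal F_s$-measurable, and its last condition holds automatically on $G$. By (8), the remaining phases contribute at most

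$$\eta T\,\mathbb 1[\eta>\Delta]+2T\,\mathbb E\Phi+4\,\mathbb E\sum_sI_s\tau_s\Psi_s . \tag{13}$$

**Step 3: Summation.** Fix $e$ and $w$. Consider the phases with $I_s=1$ and $e\in a_s$ that start with $w\le W_e<2w$. All but the last of them are complete, and each of those adds at least $\tau_s$ to $W_e$. Their values $\tau_s$ therefore sum to less than $w$. The last has $\tau_s\le W_e<2w$, because $\tau_s>C_u$. Thus, on every sample path,

$$\sum_sI_s\tau_s\Psi_s\le\sum_e\sum_w3wZ_{e,w}.$$

By Lemma 3 and $w_0=\bar LT/(NM)$, the quantity (13) is at most

$$\eta T\,\mathbb 1[\eta>\Delta]+O\Big(\frac{\sigma^2NM\bar L}{\eta}\ln\Big(3+\frac{T\eta^2}{\sigma^2NM\bar L}\Big)\Big).$$

The choices $\eta=\sigma\sqrt{NM\bar L/T}$ and $\eta=\Delta$ give the two entries of the first minimum in the theorem. Together with (11) and (12), this completes the proof. ∎

## Appendix D. Proof for Theorem 3 and Corollary 1

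We use three standard facts [14, Chs. 14–15]:

- The divergence between the laws of two histories is the sum, over sources, of the expected number of samples under the first law times the per-sample divergence.
- The Bretagnolle–Huber inequality states that $P(A)+P'(A^c)\ge\frac12\exp(-\mathrm{KL}(P,P'))$.
- Pinsker's inequality states that the means of a $[0,1]$ variable under $P$ and $P'$ differ by at most $\sqrt{\mathrm{KL}(P,P')/2}$.

For Bernoulli laws we use $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$.

*Proof of (a)–(c).* Take $P_0$ from Section V. It has at least $NM/2$ heavy pairs. For a heavy pair $e$, obtain $P_e$ by changing its consumption to Bernoulli$(1/2)$. All these instances belong to $\mathcal P_\gamma$. Among rounds $1,\dots,T$, let $n_e$ count those in which $e$ is active, and let $I$ count those in which some heavy pair is active.

The rounds counted by $I$ form maximal intervals of length at least $2C_l$, except possibly the last interval. Under $P_0$, a rewarded execution belongs to a light task and starts outside these intervals. It can cover only the first $C_l-1$ rounds of any interval.

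The rewarded executions of one light task therefore leave at least $(I-2C_l)/2$ rounds of $[1,T+C_l]$ uncovered. Their number is at most $(T+2C_l-I/2)/C_l$. Since $OPT\ge(\bar L-1)T/C_l$, the regret under $P_0$ is at least $(\bar L-1)(\mathbb E_0I/(2C_l)-2)$. Consequently,

$$R_T^0+2\bar L\ge\frac{\bar L}{4C_l}\,\mathbb E_0I,\qquad \mathbb E_0n_e\le\mathbb E_0I\le2C_l(R+\bar L). \tag{14}$$

Under $P_e$, we have $OPT\ge(\bar L-1)T/C_l+T/(2C_l)$. Only the light tasks and $e$ can earn rewards, so

$$E_T\le(\bar L-1)\Big(\frac T{C_l}+1\Big)+\frac{\mathbb E_en_e}{2C_l}+1.$$

Hence $\mathbb E_e(T-n_e)\le2C_l(R+\bar L)$. By Markov's inequality,

$$P_0[n_e>T/2]+P_e[n_e\le T/2]\le8C_l(R+\bar L)/T .$$

Since $\mathrm{KL}(P_0,P_e)\le4\gamma^2\,\mathbb E_0n_e$, the Bretagnolle–Huber inequality gives $\mathbb E_0n_e\ge\rho/(4\gamma^2)$. Summing over heavy pairs,

$$n:=\sum_e\mathbb E_0n_e\ge\frac{NM\rho}{8\gamma^2}. \tag{15}$$

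Under $P_0$, an agent holding $y\ge1$ heavy tasks incurs the penalty $\gamma y+(y-1)/2$. A round has at most $N$ active pairs and at most $M$ busy agents. Therefore

$$V_T\ge\gamma n,\qquad n\le N\,\mathbb E_0I,\qquad n\le M\,\mathbb E_0I+2V_T .$$

With (14) and (15), the first two inequalities give (a) and (b). If $V_T<NM\rho/(32\gamma^2)$, the third gives $\mathbb E_0I\ge N\rho/(16\gamma^2)$, and (14) yields (c).

*Proof of (d).* Let $\bar L$ tasks have consumption $0$, and let the others have consumption $1$. All rewards are $1$, and durations lie in $\{C_l,C_u\}$. Put

$$p=\frac{C_l}{2C_u}\le\frac14,\qquad \delta=\frac15\sqrt{\frac{MC_u}T}\le\frac15 .$$

Each zero-consumption task $i$ has an independent, uniformly random *good* agent $\theta_i$. The duration equals $C_u$ with probability $p(1-\delta)$ on good pairs, and with probability $p$ on all others. These instances lie in $\mathcal P_\gamma$.

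Both mean durations are at most $3C_l/2$, and they differ by at least $\delta C_l/4$. The rate $q'$ of a good pair therefore exceeds the other rate $q$ by at least $\delta/(9C_l)$.

Let $n_{im}$ count the active rounds of $(i,m)$ up to $T$. By Proposition 1, $OPT\ge\bar LTq'$, and task $i$ earns at most $\mathbb E[q'n_{i\theta_i}+q(T-n_{i\theta_i})]+C_u/C_l$. Thus

$$R\ge\sum_{i}\Big(\frac\delta{9C_l}\,\mathbb E[T-n_{i\theta_i}]-\frac{C_u}{C_l}\Big), \tag{16}$$

where the sum is over the $\bar L$ zero-consumption tasks.

Fix $i$ and the good agents of the other tasks. Let $P^m$ be the law of the history when $\theta_i=m$, and let $P^0$ be the law when task $i$ has no good agent. We record each duration at the start of its execution, which can only increase the divergence. Task $i$ is started at most $2T/C_l$ times, and $\mathrm{kl}(p,p(1-\delta))\le8p\delta^2/3$. So $\sum_m\mathrm{KL}(P^0,P^m)\le3T\delta^2/C_u$. By the inequalities of Pinsker and Jensen,

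$$\frac1M\sum_m\frac{\mathbb E^m n_{im}}T\le\frac1M+\sqrt{\frac{3T\delta^2}{2MC_u}}\le\frac34 .$$

Substituting $\mathbb E[T-n_{i\theta_i}]\ge T/4$ into (16) proves (d). ∎

*Proof of Corollary 1.* For the upper bounds, apply Theorem 2 with $B=1$ and $\alpha=0$. Here $\kappa=1$ and $\Lambda=M$. For large $T$, we have $N+\ell+C_u=O(\ln T)$, and the term $C_uNM\bar L\ln T/C_l$ is dominated by the $\sqrt T$ term.

Wide sweeps have $D+H=O(M)$ when $M\ge\log_2N$, which gives statement 1. Narrow sweeps have $D+H=O(N+M)$ and, by Theorem 1, $V_T=O(NM\ln T/\gamma)$. This meets the constraint in statement 2 if $\gamma_0$ is small enough.

For the lower bounds, let $R$ be the planner's worst-case regret. If $R\ge T^{3/4}$, it exceeds both displayed expressions for large $T$, because $\gamma^{-2}\le T^{2/3}$. Otherwise $\rho\ge\frac15\ln T$ for large $T$, and parts (b) and (d) of Theorem 3 give statement 1. The constraint in statement 2 excludes the first alternative of (c), so (b), (c), and (d) give statement 2. ∎
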